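# Monotonicity of the power of Roy's test in the dimension and in the degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf A$ and $\mathbf B$ be the $p\times p$ error and hypothesis matrices of a Gaussian multivariate analysis of variance (MANOVA), with $m>p$ and $q$ degrees of freedom. Roy's test rejects when the largest eigenvalue of $(\mathbf A+\mathbf B)^{-1}\mathbf B$ is large. We prove that, at every level and for every nonzero noncentrality of any rank, its power strictly increases with $m$ and strictly decreases with $q$ and with $p$. One uninformative variable always costs more power than one more error degree of freedom restores. The proof rests on a covariance inequality for the bidiagonal model of the multivariate beta matrix. The same laws are proved for Wilks' test, and one of them is shown to fail for Pillai's trace.

**Keywords:** Roy's test, MANOVA, power function, degrees of freedom, largest eigenvalue, canonical moments, canonical correlations.

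## 1. Introduction

Let $\mathbf X$ ($p\times m$, $m\ge p$) and $\mathbf Y$ ($p\times q$) have independent real Gaussian columns with a common covariance, which we may take to be $\mathbf I$. Assume $\mathbb E\mathbf X=\mathbf 0$ and $\mathbb E\mathbf Y=\mathbf M$. Put $\mathbf A=\mathbf X\mathbf X^T$, $\mathbf B=\mathbf Y\mathbf Y^T$ and $\Omega=\mathbf M\mathbf M^T$. When $\Omega=\mathbf 0$, the $s=\min(p,q)$ nonzero eigenvalues of $(\mathbf A+\mathbf B)^{-1}\mathbf B$ have density proportional to [1, 19]

$$
\prod_{i=1}^s\theta_i^{(|q-p|-1)/2}(1-\theta_i)^n\prod_{i<j}(\theta_i-\theta_j),\qquad n=\frac{m-p-1}{2},\tag{1}
$$

on $1>\theta_1>\dots>\theta_s>0$. Roy's test rejects $\Omega=\mathbf 0$ when the largest eigenvalue $\Theta_1$ exceeds its upper $\alpha$ point.

Chiani [4] expressed the null distribution of $\Theta_1$ as a rapidly computable Pfaffian, and Johnstone [15] gave its Tracy–Widom approximation. The power is much less accessible; approximations for $\Omega$ of rank one are given in [16]. Roy and Mikhail [21] proved that the power increases with each eigenvalue of $\Omega$. This property extends to other invariant tests [6, 23].

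In those monotonicity results $(p,q,m)$ is fixed, and so is the critical value. In planning an experiment one changes $(p,q,m)$. Then the null and non-null distributions of $\Theta_1$ move in the same direction, and the net effect on the power is not evident. For $s=1$, where Roy's test is an $F$ test, the question was answered by Ghosh [14] and by Das Gupta and Perlman [8]. The latter authors also proved that the power of Wilks' test decreases with $p$ and $q$ when $\Omega$ has rank one [7]. We know of no corresponding result for Roy's test with $s\ge2$, even for rank one.

Here we answer the question for Roy's test and arbitrary $\Omega$. The answer cannot follow from a general information argument: the statistic is not sufficient, and we will see that the power of Pillai's trace test can increase with $q$.

Section 2 reduces each change of $(p,q,m)$ to a random rank-one perturbation of the multivariate beta matrix. Section 3 proves a covariance inequality, and Section 4 deduces from it that such a perturbation never improves the test. Section 5 gives consequences for canonical correlations, signal detection and percentage points. Section 6 treats other criteria and complex data.

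We write $N=m+q$ and $|\cdot|$ for the determinant. Inequalities between symmetric matrices refer to the positive semidefinite order. The subscript $0$ denotes the null case.

## 2. Monotonicity of the power of Roy's test

Fix $\alpha\in(0,1)$ and $\omega_1,\dots,\omega_r>0$, with $r\ge1$. For $p,q\ge r$ and $m\ge p$, let $\pi(p,q,m)$ be the power of Roy's test of level $\alpha$ when the nonzero eigenvalues of $\Omega$ are $\omega_1,\dots,\omega_r$.

**Theorem 1.** *For $m\ge p$,*

$$\pi(p,q,m)<\pi(p,q,m+1).\tag{2}$$

*For $m>p$,*

$$\pi(p,q+1,m)<\pi(p,q,m),\tag{3}$$

$$\pi(p+1,q,m)<\pi(p+1,q,m+1)<\pi(p,q,m).\tag{4}$$

To prepare the proof, put

$$\mathbf T=\mathbf A+\mathbf B,\qquad \mathbf R=\mathbf T^{-1/2}\mathbf Y,\qquad \mathbf U=\mathbf R\mathbf R^T .$$

The nonzero eigenvalues of $\mathbf U$ are the $\theta_i$. Changing variables in the null density of $(\mathbf A,\mathbf Y)$ gives the standard fact that

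$$\mathbf T\sim W_p(N,\mathbf I)\ \text{ is independent of }\mathbf R,\qquad \mathbf R\text{ has density}\ \propto|\mathbf I-\mathbf R\mathbf R^T|^n\ \text{ on }\mathbf R\mathbf R^T<\mathbf I.\tag{5}$$

With $\mathbf O_1,\mathbf O_2$ independent Haar orthogonal matrices, define

$$\mathcal L(\mathbf Y)=e^{-\operatorname{tr}\Omega/2}\,\mathbb E_{\mathbf O_1,\mathbf O_2}\exp\operatorname{tr}(\mathbf M^T\mathbf O_1\mathbf Y\mathbf O_2),\qquad L=\mathbb E_0[\mathcal L(\mathbf Y)\mid\mathbf R].$$

Then $\mathcal L$ is the likelihood ratio for events invariant under rotations of the rows and columns. The function $L$ depends only on the $\theta_i$, and is their likelihood ratio.

Let $d=\min(2p-1,2q)$. Denote by $\mathbf R(\zeta)$ the lower bidiagonal $p\times q$ matrix with entries $\sqrt{\zeta_1},\dots,\sqrt{\zeta_d}$ in positions $(1,1),(2,1),(2,2),(3,2),\dots$

**Lemma 1.** *At $\mathbf R=\mathbf R(\zeta)$, the function $L$ is an entire power series in $\zeta$ with nonnegative coefficients. Moreover, $L$ is strictly increasing in each $\theta_i$, and $\mathcal L$ is increasing in each eigenvalue of $\mathbf B$.*

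*Proof.* We have $L=e^{-\operatorname{tr}\Omega/2}\,\mathbb E\exp\operatorname{tr}(\mathbf K^T\mathbf R)$ with $\mathbf K=\mathbf T^{1/2}\mathbf O_1^T\mathbf M\mathbf O_2^T$. The matrix $\mathbf K$ has Gaussian tails, and its law is invariant under left and right orthogonal multiplication.

Let $K_1,\dots,K_d$ be its entries in the bidiagonal positions. These positions form a path, so every pattern of sign changes of the $K_k$ is produced by changing signs of rows and columns. Averaging over the patterns gives

$$L=e^{-\operatorname{tr}\Omega/2}\,\mathbb E\prod_{k=1}^d\cosh\big(\sqrt{\zeta_k}\,K_k\big).$$

This proves the first claim. Setting $\zeta_2=\zeta_4=\dots=0$ proves the second. The same argument without $\mathbf T^{1/2}$ applies to $\mathcal L$. ∎

Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^p$ and independent of the data. For $0<x<1$ and $t\ge0$ define

$$F_\Omega(x,t)=\Pr{}_\Omega\{\mathbf U+t\,\mathbf e\mathbf e^T\le x\mathbf I\}=\mathbb E_0\big[L\,\mathbf 1\{\mathbf U+t\,\mathbf e\mathbf e^T\le x\mathbf I\}\big].$$

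Define $\beta$ on $[0,1)$ by $\beta(0)=0$ and $\beta(F_0(x,0))=F_\Omega(x,0)$. Thus $\pi(p,q,m)=1-\beta(1-\alpha)$.

**Lemma 2.** *The function $\beta$ is strictly convex.*

*Proof.* Its derivative at $F_0(x,0)$ is $\mathbb E_0[L\mid\Theta_1=x]$, so we must show that this is strictly increasing in $x$. For $s=1$ this is Lemma 1. For $s\ge2$ we use the positive dependence of the roots, as in [12, 20].

Let $x<x'$. By (1), the conditional density of $(\theta_2,\dots,\theta_s)$ given $\Theta_1=x'$ is log-supermodular. Hence an increasing and a decreasing function have nonpositive covariance under it [17]. The conditional density given $\Theta_1=x$ is obtained by multiplying by the decreasing function $\prod_{j\ge2}(x-\theta_j)_+/(x'-\theta_j)$ and normalizing. By Lemma 1,

$$\mathbb E_0[L(x,\cdot)\mid\Theta_1=x]\le\mathbb E_0[L(x,\cdot)\mid\Theta_1=x']<\mathbb E_0[L(x',\cdot)\mid\Theta_1=x'].\qquad∎$$

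The main step is the next theorem, proved in Section 4. It says that Roy's test is at least as powerful as the test of the same level based on the largest eigenvalue of $\mathbf U+t\,\mathbf e\mathbf e^T$.

**Theorem 2.** *If $m>p$, then $F_\Omega(x,t)\ge\beta(F_0(x,t))$ for all $0<x<1$ and $t\ge0$.*

Let $\tau\ge0$ be a random variable whose support contains $[0,x]$. The function $F_0(x,\cdot)$ is continuous, positive at $0$ and zero at $x$, so $F_0(x,\tau)$ is not constant. Theorem 2, Lemma 2 and Jensen's inequality give, for $m>p$,

$$\mathbb E\,F_0(x,\tau)=1-\alpha\quad\Longrightarrow\quad\mathbb E\,F_\Omega(x,\tau)>1-\pi(p,q,m).\tag{6}$$

**Proof of Theorem 1.**

*Error degrees of freedom.* Let $x$ be the critical value for $(p,q,m)$. Let $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_p)$ be independent of the data, and put

$$\mathbf A'=\mathbf A+\boldsymbol\xi\boldsymbol\xi^T,\qquad\boldsymbol\eta=\mathbf A'^{-1/2}\boldsymbol\xi,\qquad\mathbf W=\mathbf A'^{-1/2}\mathbf B\mathbf A'^{-1/2}.$$

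By (5) with $q=1$, the vector $\boldsymbol\eta$ has a positive, spherically symmetric density on the unit ball. It is independent of $(\mathbf A',\mathbf B)$ for every $\Omega$.

The $(p,q,m)$ test accepts if and only if $\mathbf W\le\frac{x}{1-x}(\mathbf I-\boldsymbol\eta\boldsymbol\eta^T)$. The map $\mathbf W\mapsto\mathbf I-(\mathbf I+\mathbf W)^{-1}$ and its inverse preserve the matrix order. So acceptance is equivalent to

$$\mathbf I-(\mathbf I+\mathbf W)^{-1}+\tau\,\mathbf e\mathbf e^T\le x\mathbf I,\qquad\mathbf e=\frac{\boldsymbol\eta}{\|\boldsymbol\eta\|},\quad\tau=\frac{x(1-x)\|\boldsymbol\eta\|^2}{1-x\|\boldsymbol\eta\|^2}.$$

The eigenvalues of $\mathbf I-(\mathbf I+\mathbf W)^{-1}$ are the roots of the $(p,q,m+1)$ problem. The acceptance probability is therefore $\mathbb E F_\Omega(x,\tau)$, with $F_\Omega$ computed in that problem, and this also holds for $\Omega=\mathbf 0$. Since $m+1>p$, (6) proves (2).

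*Hypothesis degrees of freedom.* Now let $x$ be the critical value for $(p,q+1,m)$, and append the column $\boldsymbol\xi$ to $\mathbf Y$. The symbols $\mathbf T,\mathbf R,\mathbf U,F_\Omega$ refer to the $(p,q,m)$ problem. Put $\mathbf Z=(x\mathbf I-\mathbf U)/(1-x)$. The enlarged test accepts when $\mathbf B+\boldsymbol\xi\boldsymbol\xi^T\le x(\mathbf T+\boldsymbol\xi\boldsymbol\xi^T)$. Up to a null set, this means

$$\mathbf Z>0\quad\text{and}\quad\boldsymbol\xi^T\mathbf T^{-1/2}\mathbf Z^{-1}\mathbf T^{-1/2}\boldsymbol\xi\le1 .$$

The matrix of this quadratic form has the same eigenvalues as $\mathbf Z^{-1/2}\mathbf T^{-1}\mathbf Z^{-1/2}$. Hence, with $\mathbf w=\mathbf Z^{-1/2}\boldsymbol\xi$,

$$1-\pi(p,q+1,m)=\mathbb E_0\big[\mathcal L(\mathbf Y)\,\mathbf 1\{\mathbf Z>0,\ \mathbf w^T\mathbf T^{-1}\mathbf w\le1\}\big].$$

Condition on $(\mathbf R,\boldsymbol\xi)$. The Schur complement $\chi=\|\mathbf w\|^2/(\mathbf w^T\mathbf T^{-1}\mathbf w)$ is $\chi^2_{N-p+1}$ distributed and independent of $\mathbf T_*=\mathbf T-\chi\,\mathbf w\mathbf w^T/\|\mathbf w\|^2$ [19, Theorem 3.2.10].

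For fixed $\mathbf T_*$, the indicator $\mathbf 1\{\chi\ge\|\mathbf w\|^2\}$ increases with $\chi$. So does $\mathcal L$, by Lemma 1, because $\mathbf B$ has the eigenvalues of $\mathbf U^{1/2}\mathbf T\mathbf U^{1/2}$. Two increasing functions of $\chi$ have nonnegative covariance. Averaging over $\mathbf T_*$ and then over $(\mathbf R,\boldsymbol\xi)$ gives

$$1-\pi(p,q+1,m)\ \ge\ \mathbb E_0\big[L\,\mathbf 1\{\mathbf Z>0,\ \chi\ge\boldsymbol\xi^T\mathbf Z^{-1}\boldsymbol\xi\}\big]=\mathbb E\,F_\Omega(x,\tau),$$

where $\chi$ is independent of $(\mathbf R,\boldsymbol\xi)$ and $\tau=(1-x)\|\boldsymbol\xi\|^2/\chi$. For $\Omega=\mathbf 0$ there is equality, so $\mathbb EF_0(x,\tau)=1-\alpha$. Now (6) proves (3).

*Dimension.* For given $\omega_1,\dots,\omega_r$, the joint law of the nonzero roots is unchanged by the substitution $(p,q,m)\to(q,p,m+q-p)$ [19, Section 10.4]. By (3),

$$\pi(p+1,q,m+1)=\pi(q,p+1,m+q-p)<\pi(q,p,m+q-p)=\pi(p,q,m).$$

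The first inequality in (4) is an instance of (2). ∎

## 3. A covariance inequality for bidiagonal matrices

Fix $0<x<1$, $\sigma>0$, $n\ge0$ and arbitrary $a_1,\dots,a_d>0$, and set $a_{d+1}=0$. Let $\mathbf J$ be the symmetric tridiagonal matrix of order $d+1$ with zero diagonal and off-diagonal entries $\sqrt{\zeta_1},\dots,\sqrt{\zeta_d}$. Put

$$D(z)=|\mathbf I-z^{-1/2}\mathbf J|=|\mathbf I-z^{-1}\mathbf R(\zeta)\mathbf R(\zeta)^T|,$$

$$f_k=-\zeta_k\frac{\partial\log D(x)}{\partial\zeta_k},\qquad g_k=-\zeta_k\frac{\partial\log D(1)}{\partial\zeta_k},\qquad f_{d+1}=g_{d+1}=0 .$$

In this section $\zeta$ is random, with density proportional to

$$D(x)^\sigma D(1)^n\prod_{k=1}^d\zeta_k^{a_k-1}\qquad\text{on }\{\zeta\in(0,\infty)^d:\ \mathbf J<\sqrt x\,\mathbf I\}.\tag{7}$$

**Theorem 3.** *For every monomial $P$ in $\zeta_1,\dots,\zeta_d$, we have $\operatorname{Cov}(P,f_2\mid\zeta_1)\ge0$.*

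Both $P$ and $f_2$ are increasing in $\zeta$. However, the determinants in (7) make the coordinates compete with each other, so the positive dependence used in Lemma 2 is not available.

*Proof.* We may assume $d\ge2$. The theorem says that $\mathbb E[f_2\mid\zeta_1]$ does not decrease when the exponents of $P$ are added to the $a_k$. Since the $a_k$ are arbitrary, we can add them one unit at a time. It therefore suffices to prove

$$\operatorname{Cov}(\zeta_j,f_2\mid\zeta_1)\ge0,\qquad2\le j\le d.\tag{8}$$

**Step 1: coordinates.** Define

$$u_k=\frac{\zeta_k}{x(1-u_{k-1})},\quad v_k=\frac{\zeta_k}{1-v_{k-1}},\qquad\bar u_k=\frac{\zeta_k}{x(1-\bar u_{k+1})},\quad\bar v_k=\frac{\zeta_k}{1-\bar v_{k+1}},$$

with $u_0=v_0=\bar u_{d+1}=\bar v_{d+1}=0$. The $u_k$ and $v_k$ are canonical moments for the intervals $[0,x]$ and $[0,1]$ [9]. Such variables underlie the matrix models of [13, 18].

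The numbers $1-u_k$ and $1-\bar u_k$ are the pivots of $\mathbf I-x^{-1/2}\mathbf J$ when elimination starts from the top and from the bottom. So the domain in (7) corresponds to $u\in(0,1)^d$. On it, $v_k<u_k$ and $\bar v_k<\bar u_k<1$ for $1\le k\le d$. Put

$$\delta_k=1-u_k-\bar u_{k+1},\qquad\varepsilon_k=1-v_k-\bar v_{k+1}.$$

Eliminating from both ends gives, for $0\le k\le d$,

$$D(x)=\delta_k\prod_{j<k}(1-u_j)\prod_{j>k+1}(1-\bar u_j).$$

Here only $\delta_k$ depends on $\zeta_k$ or $\zeta_{k+1}$. Consequently

$$f_k=\frac{u_k}{\delta_k}=\frac{\bar u_k}{\delta_{k-1}},\qquad1+f_k=\frac{1-\bar u_{k+1}}{\delta_k}=\frac{1-u_{k-1}}{\delta_{k-1}},\qquad f_k=\frac{u_k}{1-u_k}(1+f_{k+1}).\tag{9}$$

The same formulas hold for $D(1)$, with $g,v,\bar v,\varepsilon$ in place of $f,u,\bar u,\delta$. In particular $f_k\ge g_k$, and $g_k$ is bounded because $v_j<x$ for all $j$.

Let $c_k=x(1-u_{k-1})/(1-v_{k-1})$, so that

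$$v_k=c_ku_k,\qquad c_1=x,\qquad c_{k+1}=\frac{x(1-u_k)}{1-c_ku_k}\in(0,x).$$

Given $\zeta_1,\dots,\zeta_{k-1}$, the vector $(u_k,\dots,u_d)$ has density proportional to

$$\prod_{j\ge k}u_j^{a_j-1}(1-u_j)^{\sigma+a_{j+1}}(1-v_j)^n.\tag{10}$$

This depends on the conditioning only through $c_k$. If $c_k$ varies with $u_k,\dots,u_d$ fixed, then $\zeta_{k+1},\dots,\zeta_d$ are fixed as well. Since $\prod_{j\ge k}(1-v_j)=\varepsilon_k\prod_{j>k+1}(1-\bar v_j)$, we obtain

$$c_k\frac{\partial}{\partial c_k}\log\prod_{j\ge k}(1-v_j)^n=-ng_k.\tag{11}$$

**Step 2: two recursions.** Define the nonnegative quantities

$$H_k=\frac{u_k-v_k}{\varepsilon_k},\qquad G_k=\frac{\bar u_{k+1}-\bar v_{k+1}}{\delta_k},\qquad Q_k=H_kG_k,\qquad\rho_k=\frac{1-c_k/x}{1-c_k}.$$

Note that $\rho_k\in[0,1]$ decreases with $c_k$. By (9),

$$H_k=\Big(1-\frac{c_{k+1}}x\Big)(1+g_{k+1})=\frac{1-c_k}{c_k}\,g_k.\tag{12}$$

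Hence

$$H_{k-1}=\rho_k\big(1-c_k(1-H_k)\big),\qquad H_d=1-c_{d+1}/x.\tag{13}$$

By downward induction, $H_k$ lies in $[0,1]$ and is a nonincreasing function of each of $c_{k+1},\dots,c_{d+1}$.

Write $P_1=f_k(1+g_k)$ and $P_2=g_k(1+f_k)$. Then (9) gives

$$Q_k=(1-c_k)\Big(P_1-\frac{P_2}{c_k}\Big),\qquad Q_{k-1}=\Big(1-\frac{c_k}x\Big)\Big(P_1-\frac{xP_2}{c_k}\Big),\qquad f_k-g_k=P_1-P_2 .$$

Eliminating $P_1$ and $P_2$ yields

$$Q_{k-1}=x\rho_k^2\,Q_k+(1-x)\rho_k(f_k-g_k),\qquad Q_d=0.\tag{14}$$

**Step 3: integration by parts.** The following identities hold conditionally on $\zeta_1,\dots,\zeta_{k-1}$, for any $k\le j$. First, if $\varphi$ and $\zeta_j\partial\varphi/\partial\zeta_j$ are bounded and continuous, then

$$\mathbb E[\varphi\,(\sigma f_j+ng_j)]=\mathbb E\Big[a_j\varphi+\zeta_j\frac{\partial\varphi}{\partial\zeta_j}\Big].\tag{15}$$

To see this, multiply (7) by $\zeta_j\varphi$ and integrate its derivative in $\zeta_j$. The boundary terms vanish because $a_j,\sigma>0$. In particular $f_j$ is integrable.

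Second, put $b_j=a_j+a_{j+1}+\sigma+n+1$. If $\varphi$ is an integrable function of $u_{j+1},\dots,u_d$, then

$$b_j\,\mathbb E[\varphi u_j]=\mathbb E[\varphi\,(a_j+nH_j)].\tag{16}$$

Here we multiply (10) by $u_j(1-u_j)\varphi$ and integrate its derivative in $u_j$. Only $\zeta_j$ and $\zeta_{j+1}$ vary, so

$$u_j(1-u_j)\frac{\partial\log D(1)}{\partial u_j}=-(1-u_j)g_j+u_jg_{j+1}=H_j-u_j,$$

and (16) follows.

**Step 4: a monotone coupling.** We claim that, for $k\ge2$, the laws (10) for different values of $c_k\in(0,x)$ can be coupled so that

$$\text{as }c_k\text{ increases, }u_j\text{ decreases and }v_j,\ c_{j+1}\text{ increase, for all }j\ge k.\tag{17}$$

Monotonicity is meant in the weak sense for the rest of this proof. We use downward induction on $k$, the case $k=d+1$ being empty.

Write $c,u,v,c'$ for $c_k,u_k,v_k,c_{k+1}$. Let $Z(c')$ be the integral of (10) at level $k+1$, and let $\gamma(c')=\mathbb E[g_{k+1}\mid c']$. For $k=d$ these are $1$ and $0$. We have four facts:

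- $c'Z'(c')/Z(c')=-n\gamma(c')$, by (11).
- $n\gamma(c')\le a_{k+1}$, by (15) with $\varphi=1$.
- $\gamma$ increases, by the induction hypothesis and the last formula in (9).
- $(1-c'/x)(1+\gamma(c'))=\mathbb E[H_k\mid c']$ decreases, by the induction hypothesis and (13).

Given $c$, the density of $u$ is proportional to

$$u^{a_k-1}(1-u)^{\sigma+a_{k+1}}(1-v)^nZ(c'),\qquad v=cu,\quad c'=\frac{x(1-u)}{1-v},$$

and $c'$ decreases with $u$.

Apply $c\,\partial/\partial c$ to the logarithm of this density with $u$ fixed. The result is

$$-\frac{nv}{1-v}\big(1+\gamma(c')\big)=-\frac{nc}{1-c}\Big(1-\frac{c'}x\Big)\big(1+\gamma(c')\big),$$

which decreases with $u$. So $u$ decreases with $c$ in the likelihood ratio order.

With $v$ fixed instead, the result is, up to an additive constant,

$$\frac u{1-u}\big(\sigma+a_{k+1}-n\gamma(c')\big).$$

Both factors are positive and increase with $v$. The support $(0,c)$ of $v$ also grows with $c$. So $v$ increases with $c$ in the likelihood ratio order.

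Generate $u$ by applying its quantile function to a single uniform variable. This also generates $v=cu$ through its own quantile function. Then $u$ decreases and $v$ increases with $c$, and therefore $c'$ increases. The induction hypothesis extends the coupling to the later coordinates, which proves (17).

By (9) and (14), under this coupling $f_j$ decreases, $g_j$ increases and $Q_j$ decreases, for all $j\ge k$.

**Step 5: the mean of $\zeta_j$.** From now on expectations are conditional on $\zeta_1$, and are functions of $c=c_2$. The variable $\zeta_j=x(1-u_{j-1})u_j$ need not be monotone under the coupling. Nevertheless, for $3\le j\le d$ we will show that

$$b_{j-1}\,\mathbb E\zeta_j=a_j\Big(1-\frac{a_{j+1}}{b_j}\Big)-\frac{\sigma n}{b_j}\,\mathbb EQ_j-(1-x)\,\sigma\,\mathbb E[u_j(1+f_j)].\tag{18}$$

Use (16) at index $j-1$ with $\varphi=u_j$, then (12), then (15) at index $j$ with $\varphi=u_j$:

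$$\begin{aligned}b_{j-1}\mathbb E\zeta_j&=x(a_j+\sigma+n+1)\,\mathbb Eu_j-n\,\mathbb E[(xu_j-v_j)(1+g_j)]\\&=x\sigma\,\mathbb E[u_j(1+f_j)]+n\,\mathbb E[v_j(1+g_j)]\\&=S-(1-x)\sigma\,\mathbb E[u_j(1+f_j)],\end{aligned}$$

where $S=\mathbb E[\sigma u_j(1+f_j)+nv_j(1+g_j)]$.

Abbreviate $\bar u=\bar u_{j+1}$ and $\bar v=\bar v_{j+1}$. By (9), and (15) with $\varphi=1-\bar v$,

$$S=\mathbb E[\sigma(1-\bar u)f_j+n(1-\bar v)g_j]=a_j(1-\mathbb E\bar v)-\sigma\,\mathbb E[u_jG_j].\tag{19}$$

For $j=d$ this equals $a_d$, and (18) follows. Let $j<d$. Then

$$G_j=f_{j+1}\Big(1-\frac{x(1-\bar u_{j+2})}{1-\bar v_{j+2}}\Big)$$

is a function of $u_{j+1},\dots,u_d$, and $0\le G_j\le f_{j+1}$. So (16) gives

$$b_j\,\mathbb E[u_jG_j]=a_j\,\mathbb EG_j+n\,\mathbb EQ_j.\tag{20}$$

Next, (9) shows that

$$(1-\bar v)f_{j+1}-\bar vf_j=G_j+\bar v,\qquad(1-\bar v)g_{j+1}-\bar vg_j=\bar v .$$

Subtract (15) at index $j$ with $\varphi=\bar v$ from (15) at index $j+1$ with $\varphi=1-\bar v$. This gives

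$$b_j\,\mathbb E\bar v=a_{j+1}-\sigma\,\mathbb EG_j.\tag{21}$$

When (20) and (21) are inserted in (19), the terms in $\mathbb EG_j$ cancel, and (18) follows.

**Step 6: conclusion.** By (18) and Step 4, $\mathbb E\zeta_j$ increases with $c$ for $j\ge3$. By (15), $\operatorname{Cov}(\zeta_j,\sigma f_2+ng_2)=0$. Hence (11) gives

$$\sigma\operatorname{Cov}(\zeta_j,f_2)=-n\operatorname{Cov}(\zeta_j,g_2)=c\,\frac{d}{dc}\mathbb E\zeta_j\ge0 .$$

For $j=2$, note that $\zeta_2$ is a positive multiple of $u_2$ given $\zeta_1$. By (15), $\operatorname{Cov}(u_2,\sigma f_2+ng_2)=\mathbb Eu_2$. Therefore, by (11) and (17),

$$\sigma\operatorname{Cov}(u_2,f_2)=\mathbb Eu_2+c\,\frac d{dc}\mathbb Eu_2=\frac d{dc}\mathbb Ev_2\ge0 .$$

This proves (8). ∎

## 4. Rank-one perturbations of the multivariate beta matrix

**Proof of Theorem 2.** For $t=0$ there is equality, and for $t\ge x$ both sides vanish. We consider $0<t<x<1$. We express the two partial derivatives of $F_\Omega$ through the density (7), and then follow a level curve of $F_0$.

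Let $t_*(x)=1/(\mathbf e^T(x\mathbf I-\mathbf U)^{-1}\mathbf e)$ for $x>\Theta_1$, and $t_*(x)=0$ otherwise. Almost surely $t_*$ is continuous and nondecreasing, and it is smooth for $x>\Theta_1$. Moreover

$$F_\Omega(x,t)=\mathbb E_0[L\,\mathbf 1\{t_*(x)\ge t\}].$$

On $\{\Theta_1<x\}$, let $\mathbf z$ be the unit vector in the direction of $(x\mathbf I-\mathbf U)^{-1/2}\mathbf e$. Direct calculation gives

$$t_*=\mathbf z^T(x\mathbf I-\mathbf U)\mathbf z,\qquad\frac{\partial t_*}{\partial x}=t_*\;\mathbf z^T(x\mathbf I-\mathbf U)^{-1}\mathbf z.$$

Given $\mathbf U$, the vector $\mathbf z$ is distributed as the direction of a $N(\mathbf 0,(x\mathbf I-\mathbf U)^{-1})$ vector. Its density with respect to the uniform law is therefore $|x\mathbf I-\mathbf U|^{1/2}\,t_*^{-p/2}$. Both $L$ and the null law of $\mathbf U$ are orthogonally invariant. So, after inserting this density as a weight, we may take $\mathbf z$ to be the first coordinate vector.

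Reduce $\mathbf R$ to $\mathbf R(\zeta)$ by Householder reflections, those on the left fixing the first coordinate vector. For a standard Gaussian matrix this produces independent variables $\zeta_k\sim\chi^2_{2a_k}$ [11, 22], with

$$a_{2i-1}=\frac{q-i+1}2,\qquad a_{2i}=\frac{p-i}2 .$$

The Gaussian density is a function of $\sum_k\zeta_k$, so Lebesgue measure is mapped to a constant times $\prod_k\zeta_k^{a_k-1}d\zeta_k$. By (5), the null density of $\zeta$ is thus proportional to $D(1)^n\prod_k\zeta_k^{a_k-1}$.

In these variables $U_{11}=\zeta_1$ and $[(x\mathbf I-\mathbf U)^{-1}]_{11}=1/(x\delta_0)=(1+f_1)/x$. By (9),

$$t_*=x(1-u_1),\qquad\frac{\partial t_*}{\partial x}=1+u_1f_2,\qquad|x\mathbf I-\mathbf U|^{1/2}t_*^{-p/2}=D(x)^{1/2}(1-u_1)^{-p/2}.$$

The weighted measure therefore has, on $u\in(0,1)^d$, the density

$$w(x,u)=C\,x^{\sum a_k}(1-u_1)^{-p/2}D(1)^n\prod_{k=1}^du_k^{a_k-1}(1-u_k)^{1/2+a_{k+1}},$$

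where $C$ depends only on $(p,q,m)$. Conditionally on $u_1$, this is the law (7) with $\sigma=1/2$.

We claim that, with $u_1=1-t/x$,

$$-\frac{\partial F_\Omega}{\partial t}=\frac1x\int L\,w\,du_2\cdots du_d,\qquad\frac{\partial F_\Omega}{\partial x}=\frac1x\int L\,(1+u_1f_2)\,w\,du_2\cdots du_d.\tag{22}$$

Both right sides are continuous in $(x,t)$ by dominated convergence, since $L$ and $D(1)^n$ are bounded and $1+f_2\le\prod_{k\ge2}(1-u_k)^{-1}$. The first formula is immediate from $t_*=x(1-u_1)$.

For the second, let $x_1<x_2$ and let $\psi\ge0$ be continuous with compact support in $(0,x_1)$. By the fundamental theorem of calculus and Tonelli's theorem,

$$\int\psi(t)\,[F_\Omega(x_2,t)-F_\Omega(x_1,t)]\,dt=\int_{x_1}^{x_2}\mathbb E_0\Big[L\,\psi(t_*)\frac{\partial t_*}{\partial x}\Big]dx .$$

Writing the expectation in terms of $w$ and varying $\psi$ proves the formula. Taking $L=1$ in (22) gives the derivatives of $F_0$, and both are nonzero.

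Since $m>p$, we have $n\ge0$. Lemma 1, Theorem 3 and monotone convergence give $\operatorname{Cov}(L,f_2\mid u_1)\ge0$. By (22), this means

$$\frac{\partial F_\Omega/\partial x}{\partial F_0/\partial x}\ \ge\ \frac{\partial F_\Omega/\partial t}{\partial F_0/\partial t}.\tag{23}$$

Fix $0<t_1<x_1<1$ and put $y=F_0(x_1,t_1)>0$. For $0\le t\le t_1$, the function $F_0(\cdot,t)$ is continuous and strictly increasing on $[t,x_1]$. It vanishes at $t$ and is at least $y$ at $x_1$. So there is a unique $x(t)\in(t,x_1]$ with $F_0(x(t),t)=y$.

The function $x(t)$ is continuously differentiable for $t>0$. It is continuous at $0$, because $F_\Omega(x-t,0)\le F_\Omega(x,t)\le F_\Omega(x,0)$ for every $\Omega$, including $\Omega=\mathbf 0$. By (23),

$$\frac d{dt}F_\Omega(x(t),t)=\Big(-\frac{\partial F_0}{\partial t}\Big)\Big(\frac{\partial F_\Omega/\partial x}{\partial F_0/\partial x}-\frac{\partial F_\Omega/\partial t}{\partial F_0/\partial t}\Big)\ge0 .$$

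Hence $F_\Omega(x_1,t_1)\ge F_\Omega(x(0),0)=\beta(y)$. ∎

## 5. Related tests and percentage points

Theorem 1 holds for every noncentrality, so it also holds for mixtures over $\Omega$. This gives results for the other classical uses of the largest root, listed in [16].

**Canonical correlations.** Consider two Gaussian vectors of dimensions $p$ and $q$, with fixed nonzero canonical correlations $\varrho_1,\dots,\varrho_r<1$. Suppose the sample covariance matrix has $N\ge p+q$ degrees of freedom.

**Corollary 1.** *The power of the largest canonical correlation test of independence strictly increases with $N$, and strictly decreases with $p$ and with $q$.*

*Proof.* Given the second set of variables, the squared sample correlations are the roots of a $(p,q,N-q)$ problem [19, Section 11.3]. Its nonzero noncentralities are the eigenvalues of a $W_r\big(N,\operatorname{diag}(\varrho_i^2/(1-\varrho_i^2))\big)$ matrix. This law does not involve $p$ or $q$. So (4) gives the claim for $p$, and symmetry gives it for $q$.

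Increasing $N$ adds one error degree of freedom, and adds a positive semidefinite term to this Wishart matrix. The first change strictly raises the power by (2). The second does not lower it, by [21]. ∎

**Signal detection and equality of covariances.** Let $\mathbf B\sim W_p(q,\mathbf I+\Psi)$ with $\Psi\ge0$ and $\Psi\ne\mathbf 0$. This is the mixture with $\Omega\sim W_p(q,\Psi)$. Hence the power of the largest root test strictly increases with the number $m$ of noise-only observations. It strictly decreases when $p$ increases with the nonzero eigenvalues of $\Psi$ fixed.

**Known covariance.** As $m\to\infty$, $m\Theta_1$ converges to the largest eigenvalue of $\mathbf B$. So $\pi(p,q,m)$ increases strictly to the power of the test with known covariance. That power is nonincreasing in $p$ and in $q$.

**Percentage points.** Let $\lambda_m(\alpha)$ be the null upper $\alpha$ point of $\log(\Theta_1/(1-\Theta_1))$, for fixed $p$ and $q$. This is the scale of the approximations in [4, 15].

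**Corollary 2.** *For $0<\alpha<\alpha'<1$, the spacing $\lambda_m(\alpha)-\lambda_m(\alpha')$ strictly decreases with $m$.*

*Proof.* Let $\Delta$ be this spacing, and take $\Psi=(e^\Delta-1)\mathbf I$. This alternative shifts $\log(\Theta_1/(1-\Theta_1))$ by $\Delta$. The power at level $\alpha$ is therefore $\alpha'$ with $m$ error degrees of freedom, and exceeds $\alpha'$ with $m+1$. Thus $\lambda_{m+1}(\alpha)-\Delta<\lambda_{m+1}(\alpha')$. ∎

## 6. Remarks for other criteria and for complex matrices

**Wilks' criterion.** For $\Lambda=\prod_i(1-\theta_i)$ there is a short proof, which removes the rank-one restriction of [7]. It uses the mixture representation of $\Lambda$ (cf. [2]).

**Theorem 4.** *Inequalities (2)–(4) hold for Wilks' test, for noncentrality of any rank, whenever the tests being compared are defined.*

*Proof.* By [5], $\mathbb E_\Omega\Lambda^h=\mathbb E_0\Lambda^h\;{}_1F_1(h;N/2+h;-\Omega/2)$. Kummer's relation [19, Theorem 7.4.3] turns this into

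$$\mathbb E_\Omega\Lambda^h=\mathbb E_0\Lambda^h\sum_\kappa e^{-\operatorname{tr}\Omega/2}\frac{C_\kappa(\Omega/2)}{(\sum_i\kappa_i)!}\prod_{(i,j)\in\kappa}\frac{\mu_{ij}}{\mu_{ij}+h},\qquad\mu_{ij}=\frac{N-i+1}2+j-1,$$

where the $C_\kappa$ are the zonal polynomials. So $-\log\Lambda$ is distributed as $V+S_N$, with independent terms. Here $V$ has the null law. The variable $S_N$ is a sum of independent exponentials with rates $\mu_{ij}$, over the cells of a random partition $\kappa$. This partition has at most $r$ rows, and its law depends only on the $\omega_i$.

In the null case $\Lambda$ is a product of independent $\mathrm{Beta}((m-i+1)/2,q/2)$ variables, $1\le i\le p$. Hence $V$ is infinitely divisible, without drift, and has Lévy measure $k(t)\,dt/t$, where

$$k(t)=\frac{1-e^{-qt/2}}{1-e^{-t}}\sum_{i=1}^pe^{-(m-i+1)t/2}=e^{-\mu t}\,\frac{\sinh(pt/4)\sinh(qt/4)}{\sinh(t/4)\sinh(t/2)},\qquad\mu=\frac{2N-p-q-1}4 .$$

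If $(p,q)\ne(1,1)$, then $V$ has a log-concave density. Indeed, by the symmetry of $k$ at fixed $N$ we may suppose $q\ge2$, and then minus the logarithm of each beta factor has a log-concave density. So the likelihood ratio of $V+S_N$ to $V$ is nondecreasing. For $p=q=1$ the same holds by Lemma 1.

By the Neyman–Pearson lemma, adding independent noise to the statistic cannot raise the power at level $\alpha$. Strictly reducing the means of the exponential summands in $S_N$ then strictly lowers the power.

In passing to $(p,q+1,m)$ or to $(p+1,q,m+1)$, the function $k$ increases, so independent noise is added to $V$. Also $S_N$ is replaced by $S_{N+1}$, whose summands have smaller means. This proves (3) and the second inequality in (4).

For (2), the case $p=q=1$ is covered by Theorem 1. Otherwise the quotient of hyperbolic sines is nondecreasing in $t$. Put $\lambda=1+1/(2\mu)$, and indicate the error degrees of freedom by a subscript. Then $k_{m+1}(t/\lambda)\le k_m(t)$, so $V_m$ is $\lambda V_{m+1}$ plus independent noise. Since $i\le r\le(p+q)/2$, we have $\mu_{ij}>\mu$, and so $\lambda/(\mu_{ij}+\frac12)>1/\mu_{ij}$. Thus the summands of $S_N$ have smaller means than those of $\lambda S_{N+1}$. This proves (2), and with it the first inequality in (4). ∎

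**Pillai's criterion.** Inequality (3) is false for the test that rejects for large $\sum_i\theta_i$. Take $p=2$, $m=3$ and $\alpha=0.05$. The test rejects when $2-\theta_1-\theta_2<\epsilon_q$. For $\epsilon\le1$, integration of (1) gives

$$\Pr{}_0\{2-\theta_1-\theta_2<\epsilon\}=\begin{cases}\frac12\epsilon^3,&q=3,\\[2pt]\frac52\epsilon^3-\frac{15}8\epsilon^4+\frac3{16}\epsilon^5,&q=5.\end{cases}$$

So $\epsilon_3^3=0.1$ and $0.29<\epsilon_5<1$.

Let the only nonzero entry of $\mathbf M$ be $M_{11}$, and let $M_{11}\to\infty$. The row space of $(\mathbf Y,\mathbf X)$ tends to the span of the first coordinate vector and the second row. Hence $\theta_1\to1$, and $1-\theta_2$ tends to a $\mathrm{Beta}(3/2,(q-1)/2)$ variable. The limiting powers are

$$\epsilon_3^{3/2}<0.317\quad(q=3),\qquad\tfrac52\epsilon_5^{3/2}-\tfrac32\epsilon_5^{5/2}>0.322\quad(q=5).$$

For all sufficiently large rank-one noncentralities, two uninformative hypothesis degrees of freedom therefore raise the power.

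**Complex matrices.** For complex Gaussian data, (5) holds with $n=m-p$, and the density of $\mathbf z$ in Section 4 is $|x\mathbf I-\mathbf U|\,t_*^{-p}$. The density (7) then arises with $\sigma=1$ and with the $a_k$ doubled, a case covered by Theorem 3. The remaining steps need only unitary in place of orthogonal matrices, and the complex forms of (1) and of the Wishart decomposition. Since now $n\ge0$ for all $m\ge p$, Theorems 1 and 2 hold whenever the tests involved are defined.

For real data, our argument does not cover (3) in the boundary case $m=p$, where $n=-1/2$. We also do not know whether (2)–(4) hold for the Lawley–Hotelling trace. Earlier monotonicity results for these criteria are surveyed in [10]. A sign-change argument related to Lemma 1 is used for Jacobi matrices in [3].
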